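# Relational Causal Models with Multiple Equilibria: Semantics and Separation for Monotone Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an acyclic relational causal model, the conditional distributions of the attributes given their causes determine the joint distribution on every skeleton and under every intervention. With feedback, the structural equations can have several solutions. We determine when, and in which ways, the acyclic picture can be restored for monotone mechanisms on finite ordered domains with independent noise. A *semantics* is a deterministic rule that selects a solution of every such system over the model's class graph, is consistent under interventions, and makes the joint distribution depend only on the conditional distributions. We prove that a semantics exists if and only if every attribute on a feedback loop is binary. The semantics then correspond one-to-one to assignments of default values to loops that respect rotation and concatenation. For models whose attributes are all binary, we derive a closed-form factorization and a context-specific separation criterion. The criterion is sound, and it is complete when conditional distributions may vary between nodes. In the same setting, σ-separation is complete on all graphs over the class graph exactly when the semantics selects the least or the greatest solution in each feedback component.

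**Keywords:** Relational Causal Model, Cycles, Equilibrium Selection, σ-separation

## 1 Introduction

Mutual influence often leaves an outcome undetermined. If each of two friends will be vaccinated exactly when the other is, then "both" and "neither" solve the structural equations. A causal model of contagion must say which outcome occurs, on every network and under every intervention.

Acyclic relational causal models avoid this difficulty. They specify a conditional distribution for each attribute, and every skeleton turns these into a Bayesian network (Maier et al., 2013). Ahsan, Arbour and Zheleva (2022) introduced cyclic relational models to describe mutual influence, and proposed relational σ-separation for reasoning about them. Their Markov condition is stated for simple structural models, whose solutions are unique. They obtain completeness by assuming σ-faithfulness.

In their running example, users' sentiments and posts' engagements affect each other. One ground graph contains the subgraph

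$$\text{Bob.Sentiment}\;\rightleftarrows\;\text{P1.Engagement}\;\rightleftarrows\;\text{Alice.Sentiment}\;\rightleftarrows\;\text{P2.Engagement}.\tag{1}$$

If the attributes are binary and a user and a post can reinforce each other, solutions are not unique. What distribution does the model then define, and is σ-separation the right criterion for it?

We answer these questions for monotone mechanisms with independent noise. We ask that the rule selecting a solution keep two properties of acyclic models. First, setting variables to the values they would have taken anyway changes nothing. Second, the conditional distributions suffice to specify the model. Our results are as follows.

1. **Existence.** If an attribute on a feedback loop has three or more values, no rule has the second property, even a randomized one (Theorem 1).
2. **Classification.** Otherwise, every deterministic rule with both properties unrolls the equations until a variable recurs, and then inserts a default value attached to the loop just closed. We characterize the possible defaults exactly (Theorem 2). The binary user–post model has exactly two such rules.
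3. **Factorization.** For binary attributes, each rule gives an explicit extension of the Bayesian network factorization (Theorem 3).
4. **Separation.** For binary attributes, each rule has a sound context-specific separation criterion, which is complete when conditional distributions may vary between nodes (Theorem 4). In this sense σ-separation is complete on all graphs over the class graph exactly for the extremal rules (Theorem 5).

A rule is required to handle every monotone system over the class graph, using only the equations and the classes of the variables. Section 3.3 explains which relational models generate all these systems. The rules, the factorization and the separation criterion themselves apply to any ground graph.

## 2 Related Work

Relational d-separation was developed for acyclic models (Maier et al., 2013; Lee and Honavar, 2015). The relational structural causal models of Ejaz and Bareinboim (2026) also require acyclic groundings. For propositional models, Spirtes (1995) and Neal (2000) showed that d-separation can fail under feedback. Forré and Mooij (2017, 2018) proved σ-separation sound given a compatible system of solution functions. They take that system as part of the model, whereas we ask which systems are possible. Ferradini et al. (2025) treat finite models without unique solutions by a normalization that weights each noise value by its number of solutions. A selection rule leaves the noise distribution unchanged.

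Multiple equilibria are a familiar obstacle in econometrics (Tamer, 2003). Our consistency axiom is a form of the composition axiom of Galles and Pearl (1998) and of reduced-game consistency (Peleg and Tijs, 1996). Norde et al. (1996) showed that consistency rules out equilibrium selection in general games. Least solutions are standard in models of diffusion, and the fact that their distribution depends only on activation probabilities goes back to the model equivalences of Kempe et al. (2003). Axioms for fixed-point operators have also been studied in program semantics (Simpson and Plotkin, 2000).

The unrolling below is a first-cycle game (Ehrenfeucht and Mycielski, 1979). Our coherence condition is the condition under which Aminof and Rubin (2017) prove that such games have memoryless winning strategies, and our existence proof uses the cycle decomposition from that literature. Gimbert and Zielonka (2005) characterize memoryless determinacy for games that are given in advance. Our justifications resemble those of logic programming (Denecker et al., 2015). We assume no game: the causal axioms force this structure. To our knowledge, that converse and its consequences for separation are new.

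## 3 Preliminaries

### 3.1 Directed cyclic graphs and σ-separation

Let $G$ be a finite directed graph without self-loops. A *cycle* is a simple directed cycle. We write $\mathrm{pa}(v)$ for the parents of $v$ and $\mathrm{An}(C)$ for the ancestors of $C$, including $C$.

Let $A,B,C$ be disjoint sets of nodes. Declare some of the edges whose tails lie in $C$ to be *cut*. A path from $A$ to $B$ is *open* if it uses no cut edge and all its colliders lie in $\mathrm{An}(C)$. The sets are *separated* if no path is open. Cutting every edge with its tail in $C$ gives d-separation. Cutting only those that lie on no cycle gives σ-separation.

Put $W=\mathrm{An}(A\cup B\cup C)$. The *blocks* are the connected components of $G[W]$ after deleting cut edges and ignoring directions. The following is a version of the usual moralization argument.

**Lemma 1.** *$A$ and $B$ are separated if and only if no block meets both.*

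*Proof.* Every node of an open path is an ancestor of an endpoint or of a collider, so the path lies in one block.

Conversely, among paths from $A$ to $B$ in $G[W]$ without cut edges, choose one with the fewest colliders outside $\mathrm{An}(C)$. Suppose $k$ is such a collider. It has a directed path to $A$ or to $B$, say to $A$. This path avoids $C$, so it has no cut edge. Let $w$ be its last node on the segment from $k$ to $B$. Follow the directed path backwards from $A$ to $w$, and then the segment from $w$ to $B$. The resulting path has fewer colliders outside $\mathrm{An}(C)$, a contradiction. ∎

### 3.2 Relational causal models

A relational causal model consists of a schema and dependencies between attribute classes along relational paths. A skeleton instantiates the schema and yields a ground graph, with one node for each attribute of each item.

The *class graph* $H$ has the attribute classes as vertices. It has an edge $t\to t'$ if some dependency has cause $t$ and effect $t'$, and it may have self-loops. Each class has a finite, totally ordered domain with at least two values.

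An *$H$-graph* is a finite directed graph without self-loops whose nodes $v$ have classes $\tau(v)$, and whose edges map to edges of $H$. Every ground graph is an $H$-graph.

A *loop* is a nonempty sequence $t_1\cdots t_k$ with $t_1\to\cdots\to t_k\to t_1$ in $H$. Classes may repeat. Loops that start at the same class can be concatenated, and every closed directed walk in an $H$-graph spells a loop. A *feedback component* is a strongly connected component of $H$ that contains a loop.

### 3.3 Networks, interventions and kernels

Fixing the noise turns each mechanism into a deterministic response.

**Definition 1 (Network).** A network $N$ is a finite set $V$ of nodes with classes, together with a nondecreasing *response* $f_v$ for each node. The arguments of $f_v$ are indexed by
$$\mathrm{In}(v)=\{j\ne v:\tau(j)\to\tau(v)\text{ in }H\},$$
and $f_v$ may ignore any of them. A *solution* is an assignment $x$ with $x_v=f_v(x)$ for all $v$. The network is *on $G$* if each $f_v$ depends only on the parents of $v$ in $G$.

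For $S\subseteq V$, the *reduced network* $N[S\mid x]$ keeps the nodes in $S$ and substitutes the values $x$ for all others. It describes the intervention that sets $V\setminus S$ to $x$.

For independent random responses, the *kernel* of $v$ is $p_v(a\mid x)=\Pr(f_v(x)=a)$. This is the conditional distribution that a relational model specifies. For a binary node, every nondecreasing function $p_v(1\mid\cdot)$ with values in $[0,1]$ is a kernel, as one sees by comparing it with a uniform random threshold.

Suppose each dependency within a feedback component crosses a single many-to-many relationship, as in the user–post loop. Then every network over that component lives on a ground graph: create one entity per node, relate all admissible pairs, and fix the remaining attributes by intervention. Noise on the ties allows a response to treat neighbors differently. Covariates and soft interventions allow kernels to differ between nodes.

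**Remark.** For binary attributes, solvability forces monotonicity within feedback components, up to relabeling values. Suppose some family of Boolean responses uses every edge of $H$, and every system built from it is solvable under every intervention. Fixing the other arguments suitably turns a response that uses an edge into a copy or a negation. This gives the edge a sign. A ring with an odd number of negations has no solution, so every loop has positive sign, whichever available signs are used. (Traverse a self-loop three times.) Within a component, the sign of a walk from a fixed class to $t$ therefore depends only on $t$. Exchanging $0$ and $1$ on the negative classes removes all negations.

## 4 Relational Systems With Multiple Equilibria

### 4.1 Semantics

A *selection rule* assigns to every network $N$ a solution $s(N)$, and commutes with class-preserving renamings of nodes. We consider two axioms.

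**A1 (Consistency).** For every $N$ and $S\subseteq V$, we have $s\big(N[S\mid s(N)]\big)=s(N)_S$.

**A2 (Kernel sufficiency).** If the responses are independent and random, the distribution of $s(N)$ depends only on their kernels.

**Definition 2 (Semantics).** A semantics is a selection rule satisfying A1 and A2.

Both axioms hold automatically when $H$ is acyclic. If A2 fails, two populations can respond identically in every experiment that fixes a unit's causes, and still have different equilibrium distributions. Note that A1 also excludes effects on non-descendants: if the responses in $S$ ignore all other nodes, then they alone determine $s(N)_S$.

### 4.2 Attributes with three or more values

**Theorem 1.** *If a class on a loop has at least three values, no selection rule satisfies A2. This remains true if the rule may choose a probability distribution over the solutions of each network.*

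*Proof.* Call three of the values $0<1<2$. Go twice around the loop to obtain a ring with two nodes $v,w$ of that class. Let the intermediate nodes, if any, relay one bit using their extreme values. Arrange that $v$ receives the bit $\mathbf 1\{x_w\ge2\}$ and $w$ receives the bit $\mathbf 1\{x_v\ge1\}$.

Write $(a,b)$ for the response that returns $a$ on bit $0$ and $b$ on bit $1$. The equal mixture of $(0,1)$ and $(1,2)$ has the same kernel as the equal mixture of $(0,2)$ and $(1,1)$. A node with the second mixture takes the value $1$ with probability exactly $1/2$, under any rule.

Let $N^*$ have $f_v=(0,1)$ and $f_w=(1,2)$. If $f_v$ is changed to $(1,2)$, the only solution has $x_v=2$. Applying A2 to the two mixtures at $v$ shows that $x_v=1$ with probability one in $N^*$.

If instead $f_w$ is changed to $(0,1)$, the only solution has $x_w=0$. Applying A2 at $w$ shows that $x_w=1$ with probability one in $N^*$. But $x_v=1$ forces $x_w=2$ in $N^*$. ∎

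### 4.3 Loop defaults

From now on all classes are binary unless stated otherwise. The *ring* of a loop of length at least two is the network with one node per position, each copying its predecessor. Its solutions are the two constant assignments.

**Definition 3 (Coherent default).** A coherent default is a map $\chi$ from loops to $\{0,1\}$ that is invariant under rotation and satisfies
$$\chi(\alpha)=\chi(\beta)=b\quad\Longrightarrow\quad\chi(\alpha\beta)=b$$
whenever $\alpha$ and $\beta$ start at the same class. The default of a closed walk is that of the loop it spells.

Constant maps are coherent. For another example, give the edges of $H$ real weights and let $\chi=1$ on the loops of positive total weight.

A closed walk that repeats a vertex splits there into two shorter closed walks. Induction on length gives the following fact.

($*$) *If $\chi$ is coherent and every cycle of an $H$-graph has default $b$, then so does every closed walk.*

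A *backward path* is a sequence $\rho=(v_1,\dots,v_k)$ of distinct nodes with $v_{i+1}\in\mathrm{In}(v_i)$. Starting from the longest paths, define $\mathrm{val}(\rho)=f_{v_k}(y)$, where for $j\in\mathrm{In}(v_k)$

$$y_j=\begin{cases}\mathrm{val}(v_1,\dots,v_k,j)&\text{if }j\notin\rho,\\ \chi(v_i\to v_k\to v_{k-1}\to\cdots\to v_i)&\text{if }j=v_i.\end{cases}\tag{2}$$

Put $s_\chi(N)_v=\mathrm{val}(v)$. Each node is evaluated in its own unrolling, so we must prove that these values fit together.

**Proposition 1.** *If $\chi$ is coherent, then $s_\chi$ is a semantics. It selects the value $\chi(\alpha)$ on the ring of $\alpha$.*

*Proof.* The claim about rings and invariance under renaming are immediate from (2).

Say that a set $J$ *forces* $f_v=b$ if $f_v=b$ whenever all nodes in $J$ equal $b$. A *$b$-certificate* is a finite set of copies of nodes, with several copies of a node allowed, such that:

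- each copy of $v$ cites copies of a subset of $\mathrm{In}(v)$ that forces $f_v=b$;
- every closed chain of citations, read in the causal direction, has default $b$.

*If $\mathrm{val}(v)=b$, then $v$ occurs in a $b$-certificate.* Take the backward paths from $v$ all of whose prefixes have value $b$, and regard each as a copy of its last node. For every $j$ with $y_j=b$ in (2), let $\rho$ cite its extension by $j$ or its prefix ending at $j$, as appropriate. By monotonicity these nodes force the value $b$.

Consider a simple cycle of citations, starting at a shortest path on it. It extends that path until it first cites a prefix. This prefix has already been visited, so it is the starting point. The cycle is therefore one closed in (2), and it has default $b$. Now apply ($*$).

*No node occurs in both a $0$-certificate and a $1$-certificate.* A set forcing $f_v=0$ must meet every set forcing $f_v=1$. We could therefore follow citations of common nodes forever in both certificates. Some pair of copies would recur, giving a loop with both defaults.

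Hence $s_\chi(N)_v=b$ if and only if $v$ occurs in a $b$-certificate. The nodes it cites then also have value $b$, so $s_\chi(N)$ is a solution. Deleting the copies of nodes outside $S$ leaves a certificate for $N[S\mid s_\chi(N)]$. This proves A1.

Finally, $s_\chi(N)_v=f_v(y)$, where $y$ does not depend on $f_v$, because (2) never expands $v$ again. By A1, this value and the other responses determine the whole solution. Conditionally on the other responses, the distribution of the solution thus depends on $f_v$ only through $p_v(\cdot\mid y)$. Changing the response distributions one node at a time proves A2. ∎

### 4.4 Classification of semantics

Let $s$ be any semantics. For a loop $\alpha$ of length at least two, let $\chi(\alpha)$ be the value that $s$ selects on its ring. For a self-loop $t$, put $\chi(t)=\chi(tt)$. This map is invariant under rotation. We show that it is coherent and determines $s$.

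**Lemma 2.** *Fix $N$ and $v$, and let $N_g$ be $N$ with $f_v$ replaced by $g$. There is a vector $y$, independent of $g$, such that $s(N_g)_v=g(y)$. Moreover, $s(N_g)_v$ determines $s(N_g)$.*

*Proof.* The last claim is A1 with $S=V\setminus\{v\}$. Write $\Phi(g)=s(N_g)_v$.

Suppose $\tau(v)$ is on no loop. The nodes whose classes are not reachable from $\tau(v)$ include $\mathrm{In}(v)$, and their responses ignore all other nodes. By A1 their values do not depend on $g$, and we are done.

Otherwise, let $g\le h$. Following a loop through $\tau(v)$, add a nonempty chain of new nodes that copy $v$ and end at a node $c\in\mathrm{In}(v)$. Give $v$ the response $g\vee(h\wedge x_c)$. In the selected solution $x_c=x_v$. Reducing to the original nodes gives $N_g$ if this value is $0$, and $N_h$ if it is $1$. By A1, either $\Phi(g)=0$ or $\Phi(h)=1$. Thus $\Phi$ is monotone.

For any $g$ and $h$, their equal mixture has the same kernel as the equal mixture of $g\wedge h$ and $g\vee h$. By A2,
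$$\Phi(g\wedge h)+\Phi(g\vee h)=\Phi(g)+\Phi(h).$$
Together with monotonicity, this shows that $\Phi$ preserves $\wedge$ and $\vee$. It also preserves constants. Every monotone Boolean function is built from constants and coordinates by these operations. Hence $\Phi(g)=g(y)$ with $y_j=\Phi(x_j)$. ∎

**Definition 4 (Justification).** A justification of an assignment $x$ is a family of sets $J_v\subseteq\{j\in\mathrm{In}(v):x_j=x_v\}$ such that $J_v$ forces $f_v=x_v$, and every cycle formed by the edges $j\to v$ with $j\in J_v$ has default equal to the common value of its nodes.

For a network on $G$, the sets $J_v$ can always be shrunk to subsets of $\mathrm{pa}(v)$.

**Lemma 3.** *The solution $x=s(N)$ has a justification.*

*Proof.* Process the nodes one at a time. If $x_v=1$, write $f_v$ as the disjunction of the conjunctions over its forcing sets. By Lemma 2, we can replace $f_v$ by one of these conjunctions without changing the selected solution. Let $J_v$ be its set of arguments, all of which must equal $1$. Treat $x_v=0$ dually.

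Now take a cycle whose nodes have value $1$. Replace their conjunctions, one at a time, by copies of their predecessors on the cycle. Each replacement raises a response at a node of value $1$, so by Lemma 2 the solution is unchanged. The cycle has become a ring, and A1 shows that its default is $1$. The other case is dual. ∎

**Lemma 4.** *The map $\chi$ is coherent.*

The proof, which uses only Lemmas 2 and 3, is in the Appendix.

**Theorem 2.** *Let the classes of $H$ have arbitrary finite ordered domains. A semantics exists if and only if every class on a loop is binary. In that case, taking the values selected on rings is a bijection from semantics to coherent defaults. The semantics with default $\chi$ solves the strongly connected components of $H$ in topological order, using (2) in each feedback component.*

*Proof.* First let all classes be binary. By Proposition 1 and Lemma 4, it remains to show that a semantics $s$ equals $s_\chi$ for its own default $\chi$.

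For a backward path $\rho=(v_1,\dots,v_k)$, let $N_\rho$ be $N$ with each $v_i$, $i<k$, changed to copy $v_{i+1}$. We prove $s(N_\rho)_{v_k}=\mathrm{val}(\rho)$ by downward induction on $k$. By Lemma 2, the left side is $f_{v_k}(y)$, where $y_j$ is the value of $v_k$ when it is made to copy $j$.

If $j=v_i$, this closes a ring, and by A1 the value $y_j$ is its default. If $j\notin\rho$, then $y_j$ is the value of $j$ in $N_{(\rho,j)}$, which is $\mathrm{val}(\rho,j)$ by induction. This is (2). Taking $k=1$ gives $s=s_\chi$.

For general domains, Theorem 1 gives necessity. Axiom A1 forces a semantics to solve each component with the upstream values substituted, and a component without loops then has constant responses. So a semantics is determined by its restrictions to the feedback components, which the binary case classifies.

Conversely, combine any semantics of the components in topological order. Axiom A1 follows by induction along that order. Axiom A2 follows by conditioning on the upstream values, which are independent of the responses in the current component. ∎

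Call a semantics *extremal* if, in each feedback component, it always selects the least solution or always selects the greatest solution, given the upstream values.

**Corollary 1.** *Suppose every class on a loop is binary, and $H$ has $k$ feedback components. A semantics is extremal exactly when its default is constant on each component. If each component is a single directed cycle or a single self-loop, there are exactly $2^k$ semantics, all extremal. Otherwise there are continuum many.*

*Proof.* If $\chi=0$ on a component, the nodes of value $1$ have an acyclic justification. By induction along it, they equal $1$ in every solution, so the least solution is selected. Conversely, the least solution of a ring is $0$. The case $\chi=1$ is dual.

In a component that is a single cycle, every loop is a rotation of a power of one loop. Coherence then makes $\chi$ constant.

In any other component, some class has two outgoing edges $e,e'$ within the component. They lie on simple cycles $\alpha,\beta$, and each cycle omits the other edge. Give $e$ weight $1$, give $e'$ weight $-\theta<0$, and give all other edges weight $0$. The loop $\alpha^i\beta^j$ has positive weight exactly when $i>\theta j$. Distinct values of $\theta$ therefore give distinct coherent defaults. There are only countably many loops, so there are at most continuum many defaults. ∎

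### 4.5 Factorization

Fix a semantics $s_\chi$ with binary classes. By Lemma 3 the selected solution has a justification. Conversely, by ($*$), the nodes of value $b$ in a justification form a $b$-certificate. Therefore

$$s_\chi(N)=x\quad\Longleftrightarrow\quad x\text{ has a justification.}\tag{3}$$

Let $X$ be the selected solution for independent random responses on an $H$-graph $G$. For $I\subseteq\mathrm{pa}(v)$, let $z^{b,I}$ set the parents in $I$ to $b$ and the others to $1-b$. Define
$$m_v^b(J)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\,p_v(b\mid z^{b,I}).$$
Call a cycle *contrary at $x$* if all its nodes take the value opposite to its default.

**Theorem 3.** *For binary classes, any semantics $s_\chi$ and any assignment $x$,*
$$\Pr(X=x)=\sum_{(J_v)}\ \prod_{v}m_v^{x_v}(J_v).\tag{4}$$
*The sum is over the families $J_v\subseteq Q_v:=\{j\in\mathrm{pa}(v):x_j=x_v\}$ whose edges $j\to v$, $j\in J_v$, contain no cycle contrary at $x$.*

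*Proof.* For $J\subseteq Q_v$, let $g_v(J)=\mathbf 1\{f_v(z^{x_v,J})=x_v\}$. This indicates whether $J$ forces $f_v=x_v$. By (3), the indicator of $X=x$ is a function $\Psi$ of the family $(g_v)$.

Every nondecreasing Boolean set function on $Q_v$ arises from a response that ignores the other parents. Apply Lemma 2 to these responses. With the other nodes fixed, $\Psi$ is either identically zero or the evaluation of $g_v$ at one fixed set. Thus $\Psi$ is linear in each $g_v$ separately.

By Möbius inversion, $g_v=\sum_J\hat g_v(J)\,e_J$, where $e_J(I)=\mathbf 1\{J\subseteq I\}$ and $\mathbb E\,\hat g_v(J)=m_v^{x_v}(J)$. Each $e_J$ is itself nondecreasing. Expanding one node at a time gives
$$\Psi\big((g_v)\big)=\sum_{(J_v)}\Psi\big((e_{J_v})\big)\prod_v\hat g_v(J_v).$$
By (3), $\Psi((e_{J_v}))=1$ exactly when $(J_v)$ contains no contrary cycle. Take expectations and use independence. ∎

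Without the restriction on cycles, the sum in (4) equals $\prod_vp_v(x_v\mid x_{\mathrm{pa}(v)})$. So feedback changes the Bayesian network formula by deleting the terms in which a cycle sustains itself against its default. Giving intervened nodes constant kernels yields every interventional distribution.

### 4.6 Soundness and completeness of separation

We now determine the independences that a semantics implies, including those that hold only for particular values of the conditioning variables (Boutilier et al., 1996).

**Definition 5 (χ-separation).** Fix values $c$ for the nodes in $C$. A cycle is *active* if every node of $C$ on it has the value opposite to the cycle's default. Cut each edge whose tail is in $C$ and which lies on no active cycle. If $A$ and $B$ are then separated, we say that they are *χ-separated given $X_C=c$*.

**Theorem 4.** *Let all classes be binary, let $s_\chi$ be a semantics, and let $G$ be an $H$-graph.*

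*(a) If $A$ and $B$ are χ-separated given $X_C=c$, then $X_A$ and $X_B$ are independent given $X_C=c$, for all monotone kernels with $\Pr(X_C=c)>0$.*

*(b) Otherwise they are dependent given $X_C=c$ for Lebesgue-almost every family of monotone kernels, chosen separately for each node.*

*Proof.* By A1 we may restrict to $W=\mathrm{An}(A\cup B\cup C)$.

**Soundness.** Let $x_C=c$. A cycle contrary at $x$ is active, so it lies within one block. The sum (4) therefore factors over the blocks. All parents of a block $K$ lie in $K\cup C$, so its factor depends only on $x_K$ and $c$. By Lemma 1 no block meets both $A$ and $B$. Independence follows.

**Completeness.** By (4), each difference
$$\Pr(x_A,x_B,c)\Pr(c)-\Pr(x_A,c)\Pr(x_B,c)$$
is a polynomial on the full-dimensional polytope of monotone kernels. It suffices to show that one of these polynomials is nonzero. Suppose they all vanish, although some $a\in A$ and $b\in B$ share a block.

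For each $v\in A\cup B$ attach a *probe* $v^*$, whose value is a monotone function of $X_v$ computed after the solution is selected. Let $O$ consist of $C$ and the probes. Give $O$ the target values $o$, equal to $c$ on $C$ and to $1$ on the probes. Let $E$ be the set of response profiles for which $X_O=o$. With one indeterminate $\mu_v(f)$ for each node and response, put
$$Z=\sum_{(f_v)\in E}\prod_v\mu_v(f_v).$$
Define $Z_A$, $Z_B$ and $Z_\emptyset$ in the same way, keeping only the probes of $A$, only those of $B$, or none. Constant responses show that all four polynomials are nonzero. Our supposition gives $ZZ_\emptyset=Z_AZ_B$ on probability vectors, and hence identically by homogeneity.

The polynomial $Z$ is homogeneous of degree one in each $\mu_v$. Its irreducible factors therefore involve disjoint sets of nodes. Let $L$ be the set for the factor involving $a^*$. This factor cannot divide $Z_B$, so it divides $Z_A$. Hence $b^*\notin L$.

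Evaluating the factorization of $Z$ at point masses shows that $E$ is closed under *splicing*: we may take the responses in $L$ from one member of $E$ and the remaining responses from another. We show that no uncut edge and no probe edge joins $L$ to its complement. This is a contradiction, since such edges connect $a^*$ to $b^*$. In the profiles below, unspecified nodes are constant, and take their target values if they lie in $O$.

First take a simple directed path $v_0\to\cdots\to v_k$ whose only node in $O$ is $v_k$. One profile in $E$ makes $v_0$ constantly $o_{v_k}$ and lets the other nodes copy along the path. Another is constant everywhere, with value $1-o_{v_k}$ at $v_0,\dots,v_{k-1}$. Splice them, using the first on the side that contains $v_k$. If the path met the other side, $v_k$ would miss its target. So the path lies on one side.

Now let $j\to v$ be an edge with $j\notin O$. Take a simple directed path from $v$ that stops on first reaching $O$. Either it contains $j$, or $j$ can be prepended to it. In both cases $j$ and $v$ are on the same side.

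Finally, take an active cycle with default $d$ that meets $C$, and suppose it meets both sides. Let its nodes on one side copy their predecessors, and make its nodes on the other side constantly $1-d$. Both choices of side give a profile in $E$. Splicing their copying parts gives a ring, which takes the value $d$ and misses the target on $C$. So this cycle also lies on one side, and all cases are covered. ∎

For the graph (1), σ-separation gives no independence, since the graph is strongly connected. Theorem 4 shows that under the least solution, Bob's sentiment and P2's engagement are independent given the two middle variables, unless both of those equal $1$. Under the greatest solution, the exceptional case is that both equal $0$. For almost all kernels, the observational distribution therefore reveals which of the two semantics is operating.

**Theorem 5.** *Let all classes be binary. Then σ-separation implies conditional independence under every semantics. For a semantics $s$, the following are equivalent.*

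1. *$s$ is extremal.*
2. *On every $H$-graph, almost every family of node-specific monotone kernels is σ-faithful: its conditional independences are exactly the σ-separations.*
3. *On every $H$-graph, every conditional independence that holds for all monotone kernels is a σ-separation.*

*Proof.* An edge on no cycle lies on no active cycle. So σ-separation implies χ-separation for every $c$, and Theorem 4(a) gives soundness.

Suppose $s$ is extremal. Give each node of $C$ in a feedback component the value opposite to that component's default. Every cycle is then active, and χ-separation for these values coincides with σ-separation. A graph has finitely many triples $(A,B,C)$, so Theorem 4(b) gives statement 2. Statement 2 implies statement 3.

Suppose $s$ is not extremal. Any two classes of a feedback component lie on a common loop. Hence some class $t$ lies on loops of both defaults, since otherwise $\chi$ would be constant on each component. Doubling a loop if necessary, we may assume both have length at least two.

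Form two cycles that spell these loops and share only a node $w$ of class $t$. Let $p$ and $q$ be the successors of $w$ on the two cycles. Add nodes $a,b$ of class $t$ with edges $a\to p$ and $b\to q$. Let $C$ contain all nodes of both cycles.

The path $a\to p\leftarrow w\to q\leftarrow b$ is open for σ-separation. However, each value of $w$ equals the default of one of the two cycles. That cycle is inactive and all its edges are cut, so $\{a,p\}$ or $\{b,q\}$ is a block. By Theorem 4(a), $X_a$ and $X_b$ are independent given $X_C$ for all kernels. Thus statement 3 fails. ∎

If each dependency crosses its own directed many-to-many relationship, every $H$-graph is a ground graph up to isolated nodes. For such binary models, the σ-faithfulness assumption of Ahsan et al. (2022) restricts equilibrium selection. Under A1 and A2, it can hold on all skeletons only if the semantics is extremal.

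## 5 Conclusion

For monotone feedback with independent noise, consistency and kernel sufficiency determine the form of deterministic equilibrium selection. They can be met exactly when the attributes on loops are binary, and the remaining freedom is a coherent default for the loops. In binary models, that default and the kernels give every interventional distribution, and the default gives a complete separation criterion.

Three questions remain open. We have not classified randomized rules, or rules that consult information beyond the equations and classes. Our soundness results cover kernels shared across nodes, but our completeness results let them vary. Finally, Theorem 1 concerns the full family of monotone responses, and narrower families on larger domains may admit a semantics.

## Appendix: Proof of Lemma 4

**Step 1: insertion has a fixed direction.** Let $\alpha$ be a loop starting at $t$. Let $\gamma,\gamma'$ be loops of length at least two that both start with the classes $t,r$. We claim that the following is impossible:
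$$\chi(\gamma)=0,\qquad\chi(\alpha\gamma)=1,\qquad\chi(\gamma')=1,\qquad\chi(\alpha\gamma')=0.$$

Take nodes $p$ and $q$ of classes $t$ and $r$. Run a chain of copies from $p$ around $\alpha$ to a new node $p'$ of class $t$. Run two chains of copies from $q$ along the remaining classes of $\gamma$ and $\gamma'$, ending at $e$ and $e'$. An empty chain ends at $q$ itself.

If $q$ copies $p$ or $p'$, and $p$ copies $e$ or $e'$, there is a single cycle. It spells $\gamma$, $\alpha\gamma$, $\gamma'$ or $\alpha\gamma'$, and all nodes take its default.

Now give $q$ the response $x_p\vee x_{p'}$ and give $p$ the response $x_e\wedge x_{e'}$. All solutions are constant, also when either response is replaced by one of its arguments. Applying Lemma 2 first at $q$ and then at $p$ gives the selected value
$$\big(\chi(\gamma)\wedge\chi(\gamma')\big)\vee\big(\chi(\alpha\gamma)\wedge\chi(\alpha\gamma')\big)=0.$$
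The opposite order gives
$$\big(\chi(\gamma)\vee\chi(\alpha\gamma)\big)\wedge\big(\chi(\gamma')\vee\chi(\alpha\gamma')\big)=1.$$
This contradiction proves the claim.

**Step 2: loops of length at least two.** Suppose coherence fails for two such loops $\alpha,\beta$ starting at $t$. Exchanging $0$ and $1$ everywhere if necessary, assume $\chi(\alpha)=\chi(\beta)=0$ and $\chi(\alpha\beta)=1$.

By Step 1, inserting $\alpha$ immediately before an occurrence of $\beta$ never lowers a default. The same holds with $\alpha$ and $\beta$ exchanged. It follows that every cyclic concatenation of the symbols $\alpha,\beta$ that uses both has default $1$. Here the symbols are treated as distinct even if the loops coincide. Indeed, if there are more than two factors, some symbol occurs twice. One of its occurrences is followed by the other symbol. Delete that occurrence and use induction.

Build a network with four *hubs* of class $t$, four $\alpha$-chains and four $\beta$-chains. Each chain spells its loop with the initial $t$ removed. The responses are as follows.

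- The first node of a chain equals $1$ exactly when at least three hubs equal $1$.
- Every other node of a chain copies its predecessor.
- A hub equals $1$ exactly when at least three $\alpha$-chains or at least three $\beta$-chains end in $1$.

The only solutions are constant. Take a justification of the selected solution, which exists by Lemma 3.

If the value is $1$, every hub cites at least three chains, giving at least twelve hub–chain pairs. Each of the eight chains cites all hubs but at most one. So some hub and some chain cite each other. They form a cycle spelling $\alpha$ or $\beta$, whose default is $0$. This contradicts the justification.

If the value is $0$, every chain cites at least two hubs, and every hub cites at least two chains of each kind. Take a maximal sequence of distinct hubs and chains in which each item cites the next and the chains alternate in kind. The last item cites two items of the type needed to continue. By maximality, both already occur in the sequence. The earlier one closes a cycle containing at least two consecutive chains, and hence chains of both kinds. Its default is $1$, again contradicting the justification.

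**Step 3: self-loops.** If $\alpha=\beta=t$, coherence is the definition $\chi(t)=\chi(tt)$. By rotation and duality, the remaining case is $\chi(t)=\chi(\beta)=0$ and $\chi(t\beta)=1$, where $\beta$ has length at least two.

The loop $\beta t$ has default $1$ and starts with the same two classes as $\beta$. Step 1 gives $\chi(t\beta t)=1$, and so $\chi(tt\beta)=1$ by rotation. This contradicts Step 2 for the loops $tt$ and $\beta$. ∎
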